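\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}

\title{Stochastic Chebyshev Log-determinant Guarantees\\ through One Integral and One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-determinant of a large positive definite matrix is commonly estimated by applying the Hutchinson trace estimator to a Chebyshev interpolant of the logarithm. Han, Malioutov and Shin proved a multiplicative error guarantee for this method, relying on a convergence theorem for analytic functions and on a tail bound for trace estimators. We give a short, self-contained proof of their theorem, with its original constants, that invokes neither result. The interpolation error is bounded by the real integral that represents the logarithm itself. The sampling error is bounded, in both tails at once, by an induction on the dimension whose step is the Cauchy--Schwarz inequality. The argument also determines the order of the degree that the method needs: for eigenvalues in $[\delta,1-\delta]$ and relative error $\varepsilon$ it is $\delta^{-1/2}\log(1/\varepsilon)$, where the original bound has $\delta^{-1/2}\log(1/(\varepsilon\delta))$.
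\end{abstract}

\section{Introduction}

Evaluating the likelihood of a Gaussian process or a Gaussian Markov random field requires the log-determinant of a positive definite matrix $B\in\mathbb R^{d\times d}$. A Cholesky factorization gives the exact value in $O(d^3)$ operations, which is too slow when $d$ is in the millions. Han, Malioutov and Shin \cite{hms} proposed an estimator that uses only matrix-vector products: replace the logarithm by its Chebyshev interpolant $p_n$ of degree $n$, and average $\z^\top p_n(B)\z$ over $m$ random sign vectors $\z$. Their main theorem gives explicit values of $m$ and $n$, independent of $d$, for which the relative error is at most $\varepsilon$ with probability at least $1-\zeta$.

Most of the work behind that theorem is done by two imported results. One bounds the interpolation error of a function that is analytic in an ellipse \cite{xcw}. To use it, one must choose an ellipse and estimate the complex logarithm there. The other is a tail bound for the Hutchinson estimator \cite{ra}, which rests in turn on the moment estimates of Achlioptas \cite{ach}. Two further lemmas transfer the scalar error to matrices and show that $p_n(B)$ is definite. We show here that the whole theorem can be proved from first principles in about a page and a half.

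\vspace{0.1in}
\noindent{\bf Contribution.} Our proof rests on two observations.
\begin{itemize}
\item The interpolation error is an integral over $[0,\infty)$ whose integrand is dominated by a small multiple of the integrand for $\log x$ (Lemma \ref{lem:interp}). This gives a relative error bound directly, with no complex analysis, series expansion or aliasing argument.
\item If $M$ is semidefinite, the average of $\exp(\z^\top M\z)$ over one sign is bounded by an expression of the same form in one dimension less, with the remaining block of $M$ merely rescaled (Lemma \ref{lem:mgf}). The resulting induction needs no moment estimates, Gaussian variables or diagonalization, and it treats the two tails together.
\end{itemize}
These prove Theorem 1 of \cite{hms} for its full range of parameters, using only calculus, linear algebra and Markov's inequality. As by-products, the constant $54$ in the sampling number becomes $32$, and we obtain upper and lower bounds of matching order on the degree.

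\vspace{0.1in}
\noindent{\bf Related work.} The journal version \cite{hmas} of \cite{hms} extends the guarantee to other spectral sums and keeps the same proof. The analyses of the Lanczos variant in \cite{ucs,ck} also use ellipses. They apply the tail bound to the exact matrix logarithm instead of its approximation, and we borrow this choice.

Our formula for the interpolation error is a real form of Hermite's classical formula and is not new. It is used for Stieltjes functions in the study of Krylov methods \cite{fgs,cp}, and \cite{cp} verifies it in the way we do. The idea of reading relative errors from such integrals appears in \cite{bbl}, for rational interpolants of Markov functions such as $(\log x)/(x-1)$. Polynomials of degree $O(\delta^{-1/2}\log(1/\varepsilon))$ are known to approximate $\log x$ on $[\delta,1]$ with \emph{absolute} error $\varepsilon$ \cite[Lemma A.6]{ehl}. Converting that bound to a relative one at $x=1-\delta$ brings back the term $\log(1/\delta)$.

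Later proofs of the tail bound use hypercontractivity \cite{sko} or logarithmic Sobolev inequalities \cite{ck}. The argument closest to ours is Ziemann's proof of the Hanson--Wright inequality \cite{zie}, which also integrates out one coordinate at a time. It replaces each coordinate by a Gaussian, and then uses rotational invariance and the chi-square moment generating function. Our induction begins with the same step, but closes by Cauchy--Schwarz, so the Gaussian part disappears. We have not seen this shortcut elsewhere. The inequalities of \cite{ck,zie} are more general than ours, since they allow indefinite matrices and depend on the Frobenius norm, but the theorem needs neither feature.

\vspace{0.1in}
\noindent{\bf Organization.} Section \ref{sec:back} fixes notation, and Section \ref{sec:scheme} states the algorithm and its guarantees. Section \ref{sec:proof} contains the complete proof of the main theorem. The sharper degree bounds, on which that proof does not depend, are proved in the appendix.

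\section{Background}\label{sec:back}

This section defines the two components of the estimator. Throughout, $\delta\in(0,1/2)$, matrices are real symmetric, and logarithms are natural.

\subsection{Chebyshev Interpolation}

The Chebyshev polynomials are given by $T_0(x)=1$, $T_1(x)=x$ and $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$. By the addition formulas,
\[
T_j(\cos\theta)=\cos j\theta,\qquad T_j(\cosh\theta)=\cosh j\theta .
\]
In particular, $|T_j|\le1$ on $[-1,1]$, and $T_j$ is positive and nondecreasing on $[1,\infty)$. The map $h(x)=(1-2x)/(1-2\delta)$ sends $[\delta,1-\delta]$ onto $[-1,1]$. The polynomial
\[
\omega(x)=T_{n+1}(h(x))
\]
satisfies $|\omega|\le1$ on $[\delta,1-\delta]$, and its zeros are the Chebyshev nodes of that interval,
\begin{equation}\label{eq:nodes}
y_k=\frac{1-(1-2\delta)\cos\theta_k}{2},\qquad \theta_k=\frac{\pi(k+1/2)}{n+1},\qquad k=0,\dots,n .
\end{equation}
Let $p_n$ be the unique polynomial of degree at most $n$ with $p_n(y_k)=\log y_k$ for all $k$. The vectors $(\cos j\theta_k)_{k=0}^n$, $0\le j\le n$, form the orthogonal basis of the discrete cosine transform. Expanding $(\log y_k)_{k=0}^n$ in this basis gives
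\begin{equation}\label{eq:coef}
p_n(x)=\sum_{j=0}^n c_jT_j(h(x)),\qquad
c_j=\frac{2-\mathbf 1_{\{j=0\}}}{n+1}\sum_{k=0}^n(\log y_k)\cos j\theta_k .
\end{equation}
These are the coefficients used in \cite{hms}.

\subsection{Trace Estimation via Random Signs}

A Rademacher vector $\z\in\{-1,1\}^d$ has independent, uniformly distributed entries. For independent Rademacher vectors $\z_1,\dots,\z_m$, the Hutchinson estimator \cite{hut} of the trace $\tr(M)$ is
\[
\tr_m(M)=\frac1m\sum_{i=1}^m\z_i^\top M\z_i .
\]
We will use the inequality $\cosh x\le e^{x^2/2}$, which follows from $(2k)!\ge2^kk!$ by comparing Taylor coefficients.

\section{Approximation Scheme and Its Guarantees}\label{sec:scheme}

We first recall the algorithm and the theorem of \cite{hms}, and then state the refinements that our proof yields.

\subsection{Guarantee for Positive Definite Matrices}

Algorithm \ref{alg} evaluates \eqref{eq:coef} by the three-term recurrence, so its output is $\Gamma=\tr_m(p_n(B))$.\footnote{This is the quantity analyzed in \cite{hms}, where the proof absorbs the affine change of variable into the notation $p_n$. The pseudocode printed there omits that change and runs the recurrence on $I-B$. It is included in \cite{hmas}, and it is necessary: without it, the output for $B=I/2$ would tend to $d\log\frac{1+2\delta}{4}$ as $n\to\infty$.}

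\begin{algorithm}[ht]
\caption{Stochastic Chebyshev estimator of Han, Malioutov and Shin}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $B\in\mathbb R^{d\times d}$ with spectrum in $[\delta,1-\delta]$, and positive integers $m,n$
\STATE Compute $c_0,\dots,c_n$ from \eqref{eq:coef}, and set $A\leftarrow(I-2B)/(1-2\delta)$ and $\Gamma\leftarrow0$
\FOR{$i=1$ {\bf to} $m$}
\STATE Sample a Rademacher vector $\z_i$, and set $\w_0\leftarrow\z_i$ and $\w_1\leftarrow A\z_i$
\STATE $\w_j\leftarrow2A\w_{j-1}-\w_{j-2}$ for $j=2,\dots,n$
\STATE $\Gamma\leftarrow\Gamma+\frac1m\sum_{j=0}^nc_j\,\z_i^\top\w_j$
\ENDFOR
\STATE {\bf Output:} $\Gamma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem 1 of \cite{hms}]\label{thm:main}
Let $\varepsilon,\zeta\in(0,1)$ and $\delta\in(0,1/2)$, and put
\[
K=\frac{\sqrt{2-\delta}+\sqrt\delta}{\sqrt{2-\delta}-\sqrt\delta},\qquad
Q=\frac{20}{\varepsilon}\left(\sqrt{\frac2\delta-1}-1\right)\frac{\log\left(2(1/\delta-1)\right)}{\log\left(1/(1-\delta)\right)} .
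\]
Suppose that Algorithm \ref{alg} is run with
\begin{itemize}
\item a positive definite matrix $B\in\mathbb R^{d\times d}$ whose spectrum lies in $[\delta,1-\delta]$,
\item $m\ge54\,\varepsilon^{-2}\log(2/\zeta)$,
\item $n\ge\log Q/\log K$.
\end{itemize}
Then its output satisfies
\begin{equation}\label{eq:goal}
\Pr\big[\,|\log\det B-\Gamma|\le\varepsilon\,|\log\det B|\,\big]\ge1-\zeta .
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof}. The constant $K>1$ enters only through the identity
\begin{equation}\label{eq:K}
\cosh(\log K)=\frac{K+K^{-1}}2=\frac1{1-\delta}.
\end{equation}
Since $1/(1-\delta)\ge e^\delta\ge\cosh\sqrt{2\delta}$, we have $\log K\ge\sqrt{2\delta}$ and $Q=O(\varepsilon^{-1}\delta^{-2})$. The threshold for $n$ is therefore $O(\delta^{-1/2}\log(1/(\varepsilon\delta)))$, as stated in \cite{hms}.

\subsection{Sharp Order of the Polynomial Degree}

A slightly finer estimate of the same error integral removes $\delta$ from the logarithm.

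\begin{theorem}\label{thm:upper}
Theorem \ref{thm:main} remains true when its conditions on $m$ and $n$ are replaced by
\begin{itemize}
\item $m\ge32\,\varepsilon^{-2}\log(2/\zeta)$,
\item $n+1\ge\frac{1}{2\sqrt\delta}\log\frac{24}{\varepsilon}$.
\end{itemize}
\end{theorem}

For Algorithm \ref{alg}, this degree cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $\varepsilon,\delta\in(0,1/4]$ and $B=(1-\delta)I$. If $n+1<\frac1{4\sqrt\delta}\log\frac1{2\varepsilon}$, then for every $m$ the output of Algorithm \ref{alg} always satisfies $|\log\det B-\Gamma|>\varepsilon\,|\log\det B|$.
\end{theorem}

Both results are proved in the appendix.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove one lemma for each source of error and then combine them.

\subsection{Relative Error of Chebyshev Interpolation}

\begin{lemma}\label{lem:interp}
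For every $x\in[\delta,1-\delta]$,
\[
|p_n(x)-\log x|\le\frac{|\log x|}{\delta\,\omega(0)} .
\]
\end{lemma}

\begin{proof}
The zeros of $\omega$ lie in $(0,1)$ and $\omega(0)>0$, so for $t\ge0$,
\begin{equation}\label{eq:prod}
\omega(-t)=\omega(0)\prod_{k=0}^n\Big(1+\frac t{y_k}\Big)\ge\omega(0)(1+t).
\end{equation}
For $x>0$, consider the two convergent integrals
\begin{equation}\label{eq:R}
\log x=\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)dt,\qquad
R(x):=\int_0^\infty\frac{\omega(x)\,dt}{(x+t)\,\omega(-t)} .
\end{equation}
The sum of the integrands is a polynomial in $x$ of degree at most $n$, because $x+t$ divides $\omega(x)-\omega(-t)$. Integrating its Lagrange expansion at $y_0,\dots,y_n$ shows that $\log x+R(x)$ is also such a polynomial. Since $R$ vanishes at every $y_k$, this polynomial is $p_n$. For $x\in[\delta,1-\delta]$, the bounds $|\omega(x)|\le1$ and \eqref{eq:prod} now give
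\[
|p_n(x)-\log x|=|R(x)|\le\frac1{\omega(0)}\int_0^\infty\frac{dt}{(x+t)(1+t)}=\frac{|\log x|}{(1-x)\,\omega(0)}\le\frac{|\log x|}{\delta\,\omega(0)} .\qedhere
\]
\end{proof}

\subsection{Exponential Moments for the Hutchinson Method}

We call a matrix \emph{semidefinite} if it is positive semidefinite or negative semidefinite.

\begin{lemma}\label{lem:mgf}
Let $M\in\mathbb R^{d\times d}$ be semidefinite with trace $\tau\in[-\frac14,\frac14]$, and let $\z$ be a Rademacher vector. Then
\[
\E\exp(\z^\top M\z)\le\exp(\tau+2\tau^2).
\]
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=1$, then $\z^\top M\z=\tau$. If $d>1$, write
\[
M=\begin{pmatrix}a&\w^\top\\ \w&M'\end{pmatrix},\qquad \z=\begin{pmatrix}s\\ \uu\end{pmatrix},\qquad b=\tr(M').
\]
Then $\tau=a+b$ and $ab\ge0$, so $|a|+|b|\le\frac14$. The Cauchy--Schwarz inequality, for whichever of $\pm M$ is positive semidefinite, gives $(\w^\top\uu)^2\le a\,\uu^\top M'\uu$. Averaging over the sign $s$ and using $\cosh x\le e^{x^2/2}$, we obtain
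\[
\E_s\exp(\z^\top M\z)=\exp(a+\uu^\top M'\uu)\cosh(2\w^\top\uu)\le\exp\big(a+(1+2a)\,\uu^\top M'\uu\big).
\]
The matrix $(1+2a)M'$ is semidefinite, and its trace $b'=b+2ab$ satisfies $|b'|\le|b|+|a|\le\frac14$. By the induction hypothesis, $\E\exp(\z^\top M\z)\le\exp(a+b'+2b'^2)$. Finally,
\[
(\tau+2\tau^2)-(a+b'+2b'^2)=2ab(1-4b)+2a^2(1-4b^2)\ge0 .\qedhere
\]
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

\noindent{\bf Interpolation error.} Since $\delta<\frac12$, we have $\sqrt{2/\delta-1}-1>\frac35$ and $\log(2(1/\delta-1))>\log2$, while $\log(1/(1-\delta))\le2\delta\log2$ by convexity. Hence $K^n\ge Q\ge6/(\varepsilon\delta)$, and by \eqref{eq:K},
\begin{equation}\label{eq:deg}
\omega(0)=T_{n+1}\Big(\frac1{1-2\delta}\Big)\ge T_{n+1}\Big(\frac1{1-\delta}\Big)\ge\frac{K^{n+1}}2\ge\frac3{\varepsilon\delta}.
\end{equation}
Lemma \ref{lem:interp} therefore gives
\begin{equation}\label{eq:rel}
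|p_n(x)-\log x|\le\frac\varepsilon3\,|\log x|\qquad\text{for all }x\in[\delta,1-\delta].
\end{equation}
The matrix $L=\log B$ is negative definite, with trace $\ell=\log\det B<0$. Expanding $\z$ in an orthonormal eigenbasis of $B$ turns \eqref{eq:rel} into $|\z^\top(p_n(B)-L)\z|\le-\frac\varepsilon3\z^\top L\z$. Let $X=\tr_m(L)/\ell$, formed with the same vectors $\z_i$ as $\Gamma$. Averaging over these vectors and dividing by $|\ell|$ gives
\begin{equation}\label{eq:bias}
|\Gamma/\ell-X|\le\frac\varepsilon3X .
\end{equation}

\noindent{\bf Sampling error.} For $|\tau|\le\frac14$, Lemma \ref{lem:mgf} applies to $M=\tau L/\ell$, so by independence $\E\exp(m\tau(X-1))\le\exp(2m\tau^2)$. Markov's inequality with $\tau=\pm\varepsilon/8$ yields
\[
\Pr\Big[|X-1|>\frac\varepsilon2\Big]\le2\exp\Big(\frac{m\varepsilon^2}{32}-\frac{m\varepsilon^2}{16}\Big)=2\exp\Big(-\frac{m\varepsilon^2}{32}\Big)\le\zeta .
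\]
Outside this event $X\le\frac32$, and \eqref{eq:bias} gives $|\Gamma/\ell-1|\le\frac\varepsilon3\cdot\frac32+\frac\varepsilon2=\varepsilon$. This proves \eqref{eq:goal}. \qed

\section{Conclusion}

The guarantee for the stochastic Chebyshev log-determinant estimator follows from a comparison of two integrals and an induction on the dimension. The proof is short because it uses positivity twice: the integrand for $\log x$ has one sign, and so does the quadratic form of $\log B$. Lemma \ref{lem:mgf} does not involve the logarithm, so it applies equally to other spectral sums whose terms have one sign.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Once \eqref{eq:rel} is known, Section \ref{sec:finish} needs only $m\ge32\,\varepsilon^{-2}\log(2/\zeta)$. It thus suffices to prove \eqref{eq:rel}, which we do by keeping two factors of the product in \eqref{eq:prod}.

Put $N=n+1$. Since $\log24>3$, we have $N>3/(2\sqrt\delta)>2$. By \eqref{eq:nodes}, the two smallest nodes satisfy
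\[
y_0<y_1=\delta+(1-2\delta)\sin^2\frac{3\pi}{4N}\le\delta+(1-2\delta)\frac{\pi^2\delta}4\le4\delta(1-\delta).
\]
By \eqref{eq:prod}, $\omega(-t)\ge\omega(0)(1+t/y_1)^2$. For $x\in[\delta,1-\delta]$ we have $\delta(1-\delta)\le x(1-x)\le x|\log x|$, so \eqref{eq:R} gives
\[
|p_n(x)-\log x|=|R(x)|\le\frac1{x\,\omega(0)}\int_0^\infty\frac{dt}{(1+t/y_1)^2}=\frac{y_1}{x\,\omega(0)}\le\frac{4\,|\log x|}{\omega(0)} .
\]
Finally, $1/(1-2\delta)\ge e^{2\delta}\ge\cosh(2\sqrt\delta)$. Hence $\omega(0)\ge\cosh(2N\sqrt\delta)\ge\frac12e^{2N\sqrt\delta}\ge12/\varepsilon$, and \eqref{eq:rel} follows. \qed

\section{Proof of Theorem \ref{thm:lower}}

Put $N=n+1$. Every Rademacher vector has $\z^\top\z=d$, so $\Gamma=d\,p_n(1-\delta)$, and the relative error equals $|R(1-\delta)|/|\log(1-\delta)|$. We have $|\omega(1-\delta)|=|T_N(-1)|=1$, and $\omega(-t)$ increases with $t\ge0$. Restricting the integral in \eqref{eq:R} to $[0,\delta]$ therefore gives
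\[
|R(1-\delta)|\ge\frac{\delta}{\omega(-\delta)} .
\]
For $\delta\le\frac14$ we have $h(-\delta)=\frac{1+2\delta}{1-2\delta}\le1+8\delta\le\cosh(4\sqrt\delta)$, so $\omega(-\delta)\le e^{4N\sqrt\delta}<1/(2\varepsilon)$. Thus $|R(1-\delta)|>2\varepsilon\delta\ge\varepsilon\,|\log(1-\delta)|$. \qed

\end{document}
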